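# The Asymptotically Optimal Sampling Error for Lifted COUNT Workloads over Independent Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaudhuri, Das and Narasayya posed the choice of a precomputed sample as the problem of minimizing mean squared relative error over a *lifted* workload, and solved it within the class of stratified samples. We determine the asymptotic optimum over all samples with real scale factors, for conjunctive COUNT workloads on $d$ independent columns of finitely many types. We assume a large population, and incoming queries that are random subsets of workload queries. The optimal error of $k$ records drops from 1 to 0 at $\ln k=H\pm O(\sqrt d)$, along a Gaussian curve that may degenerate to a step. The center and variance of this curve are sums over the columns. For columns with two fundamental regions, we give them explicitly through theta functions. Apart from a symmetric case, unbiased samples have a strictly larger exponent. Negative scale factors can also be essential: on one simple workload they reduce the sample size from $2^{\Omega(\sqrt d)}$ to $O(d^4)$.

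## 1 INTRODUCTION

A decision support system can answer an aggregation query quickly by running it on a small sample whose records carry a *ScaleFactor*. Chaudhuri, Das and Narasayya [6] turned the choice of this sample into an optimization problem, SAMP. A given workload is lifted to a distribution over similar queries, and the goal is the $k$-record sample with the least mean squared relative error (MSE). Their algorithm STRAT optimizes the allocation of a stratified sample.

SAMP itself allows much more than stratified samples. The sample may be biased, and its scale factors may be any real numbers. The paper [6] exploits this freedom for fixed workloads, but not for lifted ones. One might expect the randomness of lifting to make it nearly useless. The following example shows otherwise.

**Example 1.** A large relation has $d\ge2$ independent Boolean columns, each equal to 1 in a fraction $d^{-1/2}$ of the records. A workload query counts the records having a 1 in every column of a set $T$. Each column belongs to $T$ independently with probability $1/(d+1)$. An incoming query keeps each record of a workload query with probability $1/2$. Any sample with nonnegative scale factors, and hence any output of STRAT, needs at least $2^{\sqrt d/3}$ records to reach MSE 0.09. With scale factors of both signs, $O(d^4)$ records reach MSE 0.01.

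We ask exactly how far such improvements can go. Throughout, we consider COUNT queries in the large-population limit of [6], with lifting parameters $\gamma=0$ and fixed $\delta<1$. We attach two numbers, $H(\mathbf W)$ and $V(\mathbf W)$, to each workload $\mathbf W$. Both add over independent columns. Our results are as follows.

- For conjunctions over $d$ independent columns of finitely many types, $e^{H\pm O(\sqrt d)}$ records are necessary and sufficient. If $V=\Omega(d)$, the optimum of SAMP is $1-\Phi\big((\ln k-H)/\sqrt V\big)+o(1)$, where $\Phi$ is the standard normal distribution function (Theorem 1).
- We characterize the columns on which unbiased sampling attains the exponent $H$. We also give a condition under which nonnegative scale factors cannot attain it (Theorem 2).
- For columns with two fundamental regions, we find the solution explicitly (Theorem 3).
- For every COUNT workload, with no independence assumption, $H$ is the area under the optimal error curve plotted against $\ln k$, up to $O(\ln(2+H))$ (Theorem 4).

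Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats unbiased and nonnegative samples and proves the claims of Example 1. Section 5 defines $H$ and $V$. Sections 6 and 7 solve the conjunctive case, Section 8 treats general workloads, and Section 9 concludes.

## 2 RELATED WORK

Congressional sampling [1], STRAT [6] and the allocation of Nguyen et al. [11] all work within the class of stratified samples. Godambe and Joshi [9] give a lower bound for all unbiased designs. Lemma 3 is a bound of their kind.

With nonnegative scale factors, our problem is essentially channel resolvability under Rényi divergence of order 2. Its exponent was found by Yu and Tan [15]. Lemma 4 adapts their result and serves as a baseline. Their converse treats the weights as probabilities, so it does not cover signed weights.

Signed sparse approximation is studied in quantum simulation, where the square of the norm $\|\cdot\|_A$ below is called the *extent* [4]. The closest general theorem is that of Fang, Fawzi and Fawzi [7]. It describes related smoothed quantities for $d$ copies up to $O(d^{2/3}\log d)$, with a leading term that is itself a limit over many copies. Frenkel et al. [8] give single-copy bounds for exponents of this kind. For SAMP we obtain the leading term from a single column, and we also identify the $\sqrt d$ term.

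We borrow several tools. Lemma 2 uses Maurey's sampling argument [12]. Lemma 5 uses the classical fact that complex interpolation halfway between a norm and its dual gives the Euclidean norm [5,14]. Multiplicativity of interpolation norms is used to evaluate limits over tensor powers in [13]. Section 8 uses spectral grouping as in [10] and a variational formula from [2].

## 3 A MODEL FOR SAMPLES WITH ARBITRARY SCALE FACTORS

### 3.1 Preliminaries

A workload $\mathbf W$ is a finite set of nonempty COUNT queries $Q$ with positive weights $w_Q$ summing to 1. A *fundamental region* $x$ is a maximal set of records selected by the same queries. We ignore records that no query selects. Let $\mu_x$ and $\mu(Q)$ be the fractions of the $n$ records that lie in $x$ and in $Q$.

For functions on the queries, put $\langle u,v\rangle=\sum_Qw_Qu(Q)\overline{v(Q)}$, with norm $\|\cdot\|$. Let $\mathbf 1$ be the constant function. Define

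$$a_x(Q)=\frac{[x\subseteq Q]}{\mu(Q)},\qquad e_x=\frac{a_x}{\|a_x\|},\qquad m_x=\mu_x\|a_x\|,\qquad b_x=\langle e_x,\mathbf 1\rangle\in(0,1].$$

Then $\mathbf 1=\sum_xm_xe_x$. On the complex span $\mathcal E$ of the $e_x$ we use the mutually dual norms

$$\|v\|_A=\min\Big\{\sum_x|c_x|:v=\sum_xc_xe_x\Big\},\qquad \|v\|_*=\max_x|\langle v,e_x\rangle|.$$

The *conjunctive workload* $\mathbf W_1\times\dots\times\mathbf W_d$ is defined on a relation with $d$ independent columns. Its queries are $Q_1\wedge\dots\wedge Q_d$, with each $Q_j$ drawn independently from $\mathbf W_j$. A predicate $Q_j$ may be TRUE. The regions are tuples, $e_x=\bigotimes_je_{x_j}$, and $m_x$ and $b_x$ are products over the columns. Moreover,

$$\Big\|\bigotimes v_j\Big\|_A\le\prod\|v_j\|_A,\qquad \Big\|\bigotimes v_j\Big\|_*=\prod\|v_j\|_*.\tag{1}$$

Except in Example 1, the $\mathbf W_j$ come from a fixed finite list. Implied constants may depend on this list, on $\delta$ and on the target error.

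### 3.2 Error Metric

An incoming query $Q'$ arises by drawing $Q$ and keeping each of its records independently with probability $\delta\in[1/2,1)$. This is the lifting of [6] with $\gamma=0$. For fixed $\gamma>0$ the sample size does not grow with $d$, because a uniform sample already has limiting error at most $1/(\gamma k)$. Put $\lambda=(1-\delta)/\delta$.

Suppose the $t$-th sample record lies in region $x_t$, and write its scale factor as $nc_t/\|a_{x_t}\|$. We define the *error* of the sample as

$$\mathrm{Err}=\Big\|\mathbf 1-\sum_tc_te_{x_t}\Big\|^2+\lambda\sum_tc_t^2.\tag{2}$$

**Lemma 1:** Fix $k$ and the fractions $\mu_x$, and let $n\to\infty$. Uniformly over samples of size $k$,
$$\big|\sqrt{\mathrm{MSE}}-\sqrt{\mathrm{Err}}\big|\le o(1)\big(1+\sqrt{\mathrm{Err}}\big).$$

**Proof:** Let $B_t$ be the Bernoulli variable that decides whether record $t$ is kept. The estimate divided by $\delta n\mu(Q)$ is $Y=\sum_tc_te_{x_t}(Q)B_t/\delta$, and $E(Y-1)^2=\mathrm{Err}$.

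The relative error is $YG-1$, where $G=\delta n\mu(Q)/|Q'|$. We set $G=0$ when $Q'$ is empty, an event of vanishing probability. Given $Q$ and the $B_t$, the count $|Q'|$ is a bounded number plus a binomial with $n\mu(Q)-O(k)$ trials. Since $G\le n$, the Chernoff bound gives $E[(G-1)^2\mid Q,B]=o(1)$ uniformly. The triangle inequality in $L_2$ finishes the proof. ■

For large populations, SAMP therefore takes the following form.

> ***Problem:* SAMP (large population)**
> ***Input:*** $\mathbf W$, $\delta$, $k$
> ***Output:*** Regions $x_1,\dots,x_k$ and real numbers $c_1,\dots,c_k$ that minimize (2).

We write $\mathrm{OPT}(k)$ for the minimum. The error of a randomized sample is the expectation of (2), so it is also at least $\mathrm{OPT}(k)$.

**Lemma 2:** Let $J(s)=\min_{v\in\mathcal E}\big(\|\mathbf 1-v\|^2+\|v\|_A^2/s\big)$. Then $J(k/\lambda)\le\mathrm{OPT}(k)\le J(\delta k)$.

**Proof:** The lower bound follows from $\sum c_t^2\ge(\sum|c_t|)^2/k$.

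For the upper bound, let $v=\sum c_xe_x$ and $C=\sum|c_x|$. Draw $k$ regions independently with probabilities $|c_x|/C$. Give a draw of $x$ the coefficient $(C/k)\operatorname{Re}(c_x/|c_x|)$. The resulting sum has mean $\operatorname{Re}v$ and variance at most $C^2/k$. The expected error is thus at most $\|\mathbf 1-v\|^2+(1+\lambda)C^2/k$, and $1+\lambda=1/\delta$. ■

If all $c_x\ge0$, this construction uses only nonnegative scale factors.

## 4 THE SPECIAL CASES OF UNBIASED AND NONNEGATIVE SAMPLES

### 4.1 Unbiased Samples

A randomized sample is *unbiased* if every record has expected scale factor 1, where an omitted record counts as 0. STRAT is unbiased whenever each stratum receives a record. Put $H_u=2\ln\sum_xm_x$. This quantity adds over columns.

**Lemma 3:** The least error of an unbiased sample of size $k$ lies between $\lambda e^{H_u}/k$ and $e^{H_u}/(\delta k)$.

**Proof:** The coefficients in region $x$ have expected sum $m_x$. Hence $E\sum c_t^2\ge(\sum m_x)^2/k$. For the upper bound, use the construction of Lemma 2 with $c_x=m_x$, choosing records uniformly within each region. ■

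In the notation of [6], $\alpha_x=\lambda m_x^2$. The lower bound is therefore exactly the value of STRAT's objective at its optimal fractional allocation.

### 4.2 Nonnegative Scale Factors

The exponent of Yu and Tan [15] is, in our notation, the value of a linear program:

$$H_+(\mathbf W)=\min\Big\{2\sum_xc_xb_x\ln\frac1{b_x}\ :\ c\ge0,\ \sum_xc_xe_x=\mathbf 1\Big\}.\tag{3}$$

For any feasible $c$, the numbers $c_xb_x$ sum to 1.

**Lemma 4:** Fix $\varepsilon\in(0,1)$ and let $P=\sum_jH_+(\mathbf W_j)$. The smallest nonnegative sample with error at most $\varepsilon$ on $\mathbf W_1\times\dots\times\mathbf W_d$ has size $e^{P\pm O(\sqrt d)}$.

**Proof:** Let $c$ be the product of optimal solutions for the columns. Under the distribution $c_xb_x$, the variable $2\ln(1/b_x)$ has mean $P$ and variance $O(d)$. Delete from $\sum c_xe_x$ the terms where this variable exceeds $P+C\sqrt d$.

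The deleted function takes values in $[0,1]$. For large $C$, its mean is at most $\varepsilon/2$ by Chebyshev's inequality, and hence so is its squared norm. The remaining coefficients sum to at most $e^{(P+C\sqrt d)/2}$. The construction of Lemma 2 gives the upper bound.

For the lower bound, linear programming duality gives real functions $y_j$ with $\langle\mathbf 1,y_j\rangle=H_+(\mathbf W_j)$ and $\langle e_x,y_j\rangle\le2b_x\ln(1/b_x)$. The function $Y(Q)=\sum_jy_j(Q_j)$ satisfies the same inequalities for the conjunctive workload. It has mean $P$ and variance $O(d)$.

Take a nonnegative sample with error at most $\varepsilon$. Put $v=\sum c_te_{x_t}$ and $B=\langle v,\mathbf 1\rangle\ge1-\sqrt\varepsilon$. Jensen's inequality with weights $c_tb_{x_t}/B$ gives

$$2\ln\frac{\sum c_t}{B}\ \ge\ \frac{\langle v,Y\rangle}{B}\ =\ P+\frac{\langle v-\mathbf 1,\,Y-P\mathbf 1\rangle}{B}\ \ge\ P-O(\sqrt d).$$

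By (2), $k\ge\lambda(\sum c_t)^2$, which completes the proof. ■

### 4.3 Analysis of Example 1

Here $\lambda=1$, and a region is identified with its set $X$ of ones. Query $T$ has weight $w_\emptyset d^{-|T|}$, where $w_\emptyset=(1+1/d)^{-d}\ge1/e$. Also $a_X(T)=d^{|T|/2}[T\subseteq X]$, so $\|a_X\|^2=w_\emptyset2^{|X|}$.

*Nonnegative scale factors.* Write the scale factors as $n\nu_t$ and suppose the error is at most 0.09. The query $T=\emptyset$ has weight $w_\emptyset$, and so do the singleton queries together. Since $0.09e<1/4$, it follows that

$$\Big|\sum\nu_t-1\Big|\le\tfrac12,\qquad d^{-1/2}\sum\nu_t|X_t|\ge\tfrac12.$$

The $\nu$-weighted mean of $|X_t|$ is thus at least $\sqrt d/3$. By convexity, $\sum c_t\ge\frac12\sqrt{w_\emptyset}\,2^{\sqrt d/6}$. Hence $k\ge(\sum c_t)^2/0.09\ge2^{\sqrt d/3}$.

*Signed scale factors.* By inclusion–exclusion, the indicator of query $T$ equals $d^{-|T|/2}\sum_{X\subseteq T}(-1)^{|T\setminus X|}a_X$. Let $v$ be the indicator of $|T|\le4$. Then

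$$\|v\|_A\le\sum_{l\le4}\binom dl d^{-l/2}(1+\sqrt2)^l\le12d^2,\qquad\|\mathbf 1-v\|^2=\Pr[|T|\ge5]\le\tfrac1{120}.$$

Lemma 2 gives $\mathrm{OPT}(k)\le1/120+288d^4/k$. ■

A nonnegative sample must contain records with many ones, and these cause large overestimates on rare, long queries. Cancellation makes such records unnecessary.

## 5 FROM WORKLOADS TO ANALYTIC FUNCTIONS

By Lemma 2, an upper bound needs a vector close to $\mathbf 1$ with small norm $\|\cdot\|_A$. A lower bound needs a test vector correlated with $\mathbf 1$ and with small norm $\|\cdot\|_*$. We will obtain both from one function.

Call $f:\{|\operatorname{Re}z|\le1\}\to\mathcal E$ *admissible* if it is bounded, continuous, analytic in the interior, and satisfies

$$\|f(1+it)\|_A\le1,\qquad\|f(-1+it)\|_*\le1\qquad(t\in\mathbb R).$$

By the maximum principle for a strip, the admissible functions of a given workload are uniformly bounded. A *profile* is a function $f$ on the open strip that has $f(0)=\mathbf 1$ and is a locally uniform limit of admissible functions.

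We use Calderón's duality theorem [5] in the following form. Let $N_0,N_1$ be norms on a finite-dimensional complex space, and put

$$[N_0,N_1](v)=\inf_{f(0)=v}\ \sup_t\ \max\{N_0(f(-1+it)),\,N_1(f(1+it))\},$$

where $f$ is bounded and continuous on the strip and analytic inside. Then $[N_0,N_1]$ is a norm, and its dual is $[N_0^*,N_1^*]$. Our norms are invariant under complex conjugation, so bilinear and sesquilinear duals agree.

**Lemma 5:** Every workload has exactly one profile $f$. It is real on the real axis and satisfies $\|f(it)\|=1$. The profile of a conjunctive workload is the tensor product of the profiles of its columns.

**Proof:** Let $N=[\|\cdot\|_*,\|\cdot\|_A]$. Duality and the substitution $z\mapsto-z$ give $N^*=N$. Thus $\|v\|^2\le N(v)^2$, and dualizing gives the reverse inequality. So $N(\mathbf 1)=1$, and Montel's theorem supplies a profile.

For admissible $f$ and $\tilde f$, the function $\langle f(z),\tilde f(-\bar z)\rangle$ is analytic. It is bounded by 1 on both boundary lines, and hence on the strip. In particular, every admissible $f$ has $\|f(it)\|\le1$.

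For two profiles, the same function is bounded by 1 and equals 1 at the origin, so it is constant. This gives $\langle f(it),\tilde f(it)\rangle=\|f(it)\|^2=\|\tilde f(it)\|^2=1$, and therefore $f=\tilde f$.

Since $\overline{f(\bar z)}$ is also a profile, $f$ is real on the real axis. The last claim follows from (1) and uniqueness. ■

Let $\iota=-2f'(0)$, which is a real function on the queries. We define **$H(\mathbf W)$ and $V(\mathbf W)$ as the mean and variance of $\iota(Q)$** under the weights $w_Q$. For a conjunctive workload, $\iota(Q)=\sum_j\iota_j(Q_j)$, so both quantities add over the columns.

For example, disjoint queries have the profile $f(z)(Q)=w_Q^{z/2}$. In that case $H$ is the Shannon entropy of the weights. In general, $H$ can be bounded by trial functions.

**Lemma 6:** Let $g:\mathbb C\to\mathcal E$ be entire and bounded on $0\le\operatorname{Re}z\le1$, with $g(0)=\mathbf 1$ and $\|g(it)\|\le1$ for all $t$.

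(a) If $\|g(1+it)\|_A\le1$ for all $t$, then $H\le-2\operatorname{Re}\langle g'(0),\mathbf 1\rangle$. Equality forces $\|g(it)\|=1$ for all $t$.

(b) If $\|g(1+it)\|_*\le1$ for all $t$, then $H\ge2\operatorname{Re}\langle g'(0),\mathbf 1\rangle$.

**Proof:** For (a), put $\psi(z)=\langle g(z),f(-\bar z)\rangle$. If $f$ is replaced by an admissible function, then $|\psi|\le1$ on the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$, and so between them. This bound passes to the profile. Since $\psi(0)=1$,
$$0\ge\operatorname{Re}\psi'(0)=\operatorname{Re}\langle g'(0),\mathbf 1\rangle+H/2.$$

If equality holds, the nonnegative harmonic function $1-\operatorname{Re}\psi$ vanishes at a boundary point together with its normal derivative. By Hopf's lemma it vanishes identically. Then $\psi(it)=1$, which forces $\|g(it)\|=1$.

For (b), apply the same argument to $\psi(z)=\langle g(z),f(\bar z)\rangle$. ■

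Taking $g\equiv\mathbf 1$ in (b) shows that $H\ge0$.

## 6 SOLUTION FOR CONJUNCTIVE WORKLOADS

**Theorem 1:** Consider workloads $\mathbf W=\mathbf W_1\times\dots\times\mathbf W_d$ with columns from a fixed finite list, and sample sizes $k=k(d)$. Suppose that, as $d\to\infty$,

$$\frac{V(\mathbf W)}d\to V_\infty,\qquad\frac{\ln k-H(\mathbf W)}{\sqrt d}\to\xi\in[-\infty,\infty].$$

Let $Z$ be normal with mean 0 and variance $V_\infty$. Then, unless $V_\infty=\xi=0$,

$$\mathrm{OPT}(k)\to\Pr[Z>\xi].$$

The limit does not depend on $\delta$. Since $V(\mathbf W)/d$ is bounded, passing to subsequences shows that any fixed error $\varepsilon\in(0,1)$ requires $e^{H(\mathbf W)\pm O(\sqrt d)}$ records, and that this many suffice.

### 6.1 Filtering the Profile

Write $H=H(\mathbf W)$, $\sigma=\sqrt d$ and $F(z)=e^{Hz/\sigma}f(2z/\sigma)$. For a smooth $\varphi:\mathbb R\to[0,1]$ supported in a bounded interval $[\alpha,\beta]$, define

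$$K(z)=\frac1{2\pi}\int\varphi(y)e^{zy}\,dy,\qquad v_\varphi=\int K(it)F(it)\,dt.$$

By Fourier inversion, $\int K(it)e^{-ity}dt=\varphi(y)$.

**Lemma 7:** With $C_\varphi=\int|\varphi''|$,

$$\|v_\varphi\|_A\le C_\varphi\, e^{(H+\beta\sigma)/2},\qquad\|v_\varphi\|_*\le C_\varphi\, e^{-(H+\alpha\sigma)/2}.$$

**Proof:** Two integrations by parts give
$$|K(z)|\le \frac{C_\varphi}{2\pi|z|^2}\max_{y\in[\alpha,\beta]}e^{y\operatorname{Re}z}.$$
First replace $f$ by an admissible function. Cauchy's theorem moves the integral to the line $\operatorname{Re}z=\sigma/2$, on which $\|F\|_A\le e^{H/2}$. On this line $\int|z|^{-2}dt=2\pi/\sigma\le2\pi$, which gives the first bound.

Moving instead to $\operatorname{Re}z=-\sigma/2$, where $\|F\|_*\le e^{-H/2}$, gives the second. Both bounds pass to the profile by dominated convergence on the imaginary axis. ■

### 6.2 The Gaussian Limit

**Lemma 8:** $\langle v_\varphi,\mathbf 1\rangle\to E\varphi(Z)$ and $\|v_\varphi\|^2\to E\varphi(Z)^2$.

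**Proof:** Let $f_j,\iota_j,H_j,V_j$ belong to column $j$, and put $G_j(t)=e^{itH_j}f_j(2it)$. These are unit vectors, and $F(it)=\bigotimes_jG_j(t/\sigma)$.

We have $G_j(0)=\mathbf 1$ and $G_j'(0)=-i(\iota_j-H_j\mathbf 1)$. This derivative is orthogonal to $\mathbf 1$ and has squared norm $V_j$. By Lemma 5, $G_j''(0)$ is real. Differentiating $\|G_j(t)\|^2=1$ twice therefore gives $\langle G_j''(0),\mathbf 1\rangle=-V_j$. Taylor's formula now yields

$$\langle G_j(s),G_j(t)\rangle=1-\tfrac12V_j(s-t)^2+O(|s|^3+|t|^3)$$

near the origin, uniformly over the finite list. Multiplying over $j$, we get, for fixed $s$ and $t$,

$$\langle F(is),F(it)\rangle\to e^{-V_\infty(s-t)^2/2}=Ee^{-i(s-t)Z}.$$

The left side is bounded by 1, and $F(0)=\mathbf 1$. Both claims follow from dominated convergence and Fourier inversion. ■

### 6.3 Putting the Bounds Together

**Proof of Theorem 1:** For the upper bound, take $\beta<\xi$. Lemma 7 gives $\|v_\varphi\|_A^2/k\to0$. Lemmas 2 and 8 then give
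$$\limsup\mathrm{OPT}(k)\le E(1-\varphi(Z))^2.$$
As $\varphi$ increases to the indicator of $(-\infty,\xi)$, the right side tends to $\Pr[Z\ge\xi]$. For $\xi=-\infty$, simply use $\mathrm{OPT}\le1$.

For the lower bound, we may assume $\Pr[Z>\xi]>0$. Take $\alpha>\xi$ and $E\varphi(Z)>0$. Let $v$ attain $J(k/\lambda)$. Since $J\le1$, we have $\|v\|_A\le\sqrt{k/\lambda}$. Lemma 7 gives $|\langle v,v_\varphi\rangle|\le\|v\|_A\|v_\varphi\|_*\to0$. Therefore

$$\mathrm{OPT}(k)\ge\|\mathbf 1-v\|^2\ge\frac{|\langle\mathbf 1-v,v_\varphi\rangle|^2}{\|v_\varphi\|^2}\longrightarrow\frac{(E\varphi(Z))^2}{E\varphi(Z)^2}.$$

As $\varphi$ increases to the indicator of $(\xi,\infty)$, this tends to $\Pr[Z>\xi]$. The two bounds agree unless $V_\infty=\xi=0$. ■

### 6.4 Comparison with Stratified Sampling

**Theorem 2:** Every workload satisfies $H\le H_+\le H_u$. Moreover:

(a) $H=H_u$ if and only if all the $b_x$ are equal.

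(b) $H<H_+$ whenever an optimal solution of (3) uses two regions that lie in a common query and have different values of $b_x$.

**Proof:** Let $c$ be optimal in (3), and put $g(z)=\sum c_xb_x^ze_x$. Then $|g(it)(Q)|\le\sum c_xe_x(Q)=1$ and $\|g(1+it)\|_A\le\sum c_xb_x=1$. Lemma 6(a) gives $H\le H_+$.

Under the hypothesis of (b), there are $Q$ and $t$ for which two nonzero terms of $g(it)(Q)$ have different phases. Then $\|g(it)\|<1$, so the inequality is strict.

Taking $c=m$ in (3) and applying Jensen's inequality gives $H_+\le H_u$, strictly unless the $b_x$ are equal. If they all equal $b$, then $H_u=2\ln(1/b)$. Lemma 6(b) with $g(z)=b^{-z}\mathbf 1$ then gives $H\ge H_u$. ■

By Theorem 1 and Lemmas 3 and 4, a strict inequality on a constant fraction of the columns costs a factor $e^{\Omega(d)}$ in sample size.

## 7 SOLUTION FOR COLUMNS WITH TWO REGIONS

The simplest column is a Boolean flag that a query either tests or ignores. We now find the profile of every workload with two regions, labeled 0 and 1.

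Let $\kappa=\langle e_0,e_1\rangle\in[0,1)$, and choose the labels so that $\tau=m_1/m_0\le1$. If $\kappa=0$ or $\tau=1$, the function $\sum m_xb_x^ze_x$ is admissible and is therefore the profile. In all other cases, Theorem 2 gives $H<H_+$.

For $s,h\in(0,1)$, put $p=s^4h^8$, $\nu=sh^2$ and $\beta=s^3h^4$. Define

$$T(y)=\prod_{j\ge0}(1+p^jy)(1+p^{j+1}/y),$$

$$U_0(y)=\frac{T(\beta/y)}{T(\beta y)},\qquad U_1(y)=\frac{y\,T(s/y)}{T(sy)},\qquad\Lambda=\frac{T(-h^2)\,T(-s^2h^4)}{T(-h^4)\,T(-s^2h^2)}.$$

Theta functions are suggested by the optimality conditions, which lead to the discrete pendulum equation studied in [3]. The proof below is a direct verification.

**Theorem 3:** Let $\kappa,\tau\in(0,1)$. There are $s,h\in(0,1)$ with

$$\kappa=s\,\frac{T(-h^2)^2}{T(-s^2h^2)^2},\qquad\tau=h\,\frac{T(sh)^2}{T(sh^3)^2}.\tag{4}$$

For these values, the profile is given by $\langle f(z),e_x\rangle=\Lambda^{(z+1)/2}\,U_x(h^{z+1})$. This determines both $H$ and $V$. In particular,

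$$H=\ln\frac1\Lambda+2\ln\frac1h\,\sum_{x=0,1}m_xb_x\frac{hU_x'(h)}{U_x(h)}.$$

**Proof:**

**Step 1** (*Parameters*). The right sides of (4) extend continuously to $(s,h)\in[0,1]\times[0,\tau]$. The first equals 0 at $s=0$ and 1 at $s=1$. The second equals 0 at $h=0$. It is also at least $h$, because each pair of factors of $T(y)$ increases for $y\ge\sqrt p$. The Poincaré–Miranda theorem gives a solution, which must have $0<s<1$ and $h>0$.

**Step 2** (*Identities*). The product formula gives $T(py)=T(1/y)=T(y)/y$ and $T(p/y)=T(y)$. The zeros of $T$ are simple and lie at $-p^j$, $j\in\mathbb Z$. Also $T(-y)>0$ for $p<y<1$. Substitution gives

$$U_x(py)=s^2U_x(y),\qquad U_x(1/y)=1/U_x(y),\qquad\Lambda=U_0(-s)/U_0(-\nu)>0.$$

By (4), the ratio $\rho=U_1/U_0$ satisfies

$$\rho(-\nu)=\kappa,\qquad\rho(-\nu^3)=\rho(-1/\nu)=1/\kappa.\tag{5}$$

The points $-s,-\nu,-1/\beta,-\beta,-1/\nu,-1/s$ are distinct modulo powers of $p$. Indeed, they have representatives with moduli $s>sh^2>sh^4>s^3h^4>s^3h^6>s^3h^8$, all in $(p,1)$.

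**Step 3** (*Left boundary*). Let $u_x(z)=\Lambda^{(z+1)/2}U_x(h^{z+1})$, and define $f$ by $\langle f,e_x\rangle=u_x$. Neither $U_x$ has a pole in $h^2\le|y|\le1$. So $f$ is bounded and analytic on the closed strip. Since $|U_x|=1$ on the unit circle, $\|f(-1+it)\|_*=1$.

**Step 4** (*Right boundary*). Write $f=c_0e_0+c_1e_1$. Solving for the coefficients gives $c_x(z)=\pi_x(h^{z-1})\,u_x(z-2)$, where

$$\pi_x(y)=\Lambda\,\frac{U_x(h^2y)-\kappa\,U_{1-x}(h^2y)}{(1-\kappa^2)\,U_x(y)}.$$

These functions are invariant under $y\mapsto py$, so they are elliptic. By (5), the numerator vanishes at the zero of $U_x$. Each $\pi_x$ therefore has exactly two simple poles, at $-\nu^{\pm1}$.

Further, $\pi_1$ vanishes at $-1/s$ and $\pi_0$ at $-1/\beta$. The zeros and the poles of an elliptic function have the same product modulo powers of $p$. The remaining zeros are thus $-s$ and $-\beta$ respectively, and

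$$\pi_0(y)=C_0\frac{T(\beta y)T(\beta/y)}{T(\nu y)T(\nu/y)},\qquad\pi_1(y)=C_1\frac{T(sy)T(s/y)}{T(\nu y)T(\nu/y)}.$$

In $\pi_0+\pi_1$, the pole at $-1/\nu$ comes from $U_1(h^2y)$. Its coefficient is proportional to $1/U_1(y)-\kappa/U_0(y)$, which vanishes there by (5). An elliptic function with at most one simple pole is constant. Evaluating at $y=-s$ shows that the constant is $\Lambda U_0(-\nu)/U_0(-s)=1$.

Now $\pi_0(-s)=\pi_1(-\beta)=1$ gives

$$C_0=\frac{T(-h^2)T(-s^2h^2)}{T(-h^4)T(-s^2h^4)}>0,\qquad C_1=h^2C_0.$$

So on the unit circle, $\pi_0$ and $\pi_1$ are positive and sum to 1. Hence $|c_0(1+it)|+|c_1(1+it)|=1$, and $f$ is admissible.

**Step 5** (*Value at the origin*). Since $u_x(-2)=1/u_x(0)$, we have $c_x(0)=\pi_x(1/h)/u_x(0)>0$. Hence $\|f(0)\|^2=\sum c_x(0)u_x(0)=1$. Using $T(\beta h)=T(sh^3)$, we also get
$$c_1(0)/c_0(0)=h\,T(sh)^2/T(\beta h)^2=\tau.$$
Therefore $f(0)=\mathbf 1$, and $f$ is the profile. The formula for $H$ follows from $H=-2\sum m_xu_x'(0)$ and $u_x(0)=b_x$. ■

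For instance, $s=0.5$ and $h=0.3$ describe a flag that is set in about 14% of the records and tested by about 8% of the queries. The exponents per column are then $H_u\approx0.258$, $H_+\approx0.236$ and $H\approx0.213$.

## 8 EXTENSION TO GENERAL WORKLOADS

Without independence there need not be a sharp threshold. Even so, $H$ constrains the error curve as a whole.

**Theorem 4:** For every COUNT workload,

$$\sum_{k\ge1}\frac{\mathrm{OPT}(k)}k=H\pm O(\ln(2+H)),$$

where the implied constant depends only on $\delta$.

**Proof:** The function $J$ is nonincreasing, with values in $[0,1]$. By Lemma 2, the sum equals $S+O(1)$, where $S=\int_1^\infty J(s)\,ds/s$.

Let $\mathcal M$ be the set of operators $M=\sum\pi_xe_xe_x^*$ on $\mathcal E$, where $\pi$ is a probability vector. Uniform $\pi$ gives an invertible member $\bar M$. Put
$$D=\inf\{-\langle(\ln M)\mathbf 1,\mathbf 1\rangle:\ M\in\mathcal M\text{ invertible}\}.$$
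We compare both $S$ and $H$ with $D$, using three facts.

(i) $\|v\|_A^2\le\langle M^{-1}v,v\rangle$. To see this, apply Cauchy–Schwarz to $v=\sum\pi_x\langle M^{-1}v,e_x\rangle e_x$.

(ii) For each $v$, some $M\in\mathcal M$ satisfies $vv^*\preceq\|v\|_A^2M$. Take $\pi_x\propto|c_x|$ in an optimal representation of $v$.

(iii) $\min_v\big(\|\mathbf 1-v\|^2+\langle M^{-1}v,v\rangle/s\big)=\langle(I+sM)^{-1}\mathbf 1,\mathbf 1\rangle$. Its integral against $ds/s$ over $[1,\infty)$ is $\langle\ln(I+M^{-1})\mathbf 1,\mathbf 1\rangle$.

*Comparing $S$ with $D$.* Since $M\preceq I$, facts (i) and (iii) give $S\le D+\ln2$.

Conversely, for $j\ge0$ let $v_j$ attain $J(e^j)$, and take $M_j$ from (ii). Put $\theta_j=1/((j+2)(j+3))$, so that $\sum\theta_j=1/2$. Let $M=\bar M/2+\sum\theta_jM_j$. Then $\langle M^{-1}v_j,v_j\rangle\le\|v_j\|_A^2/\theta_j$. So the minimum in (iii) is at most $J(e^j)$ once $s\ge e^j/\theta_j$. Integration gives

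$$D\le\ln6+\sum_jJ(e^j)\Big(1+\frac2{j+2}\Big)\le S+O(\ln(2+S)).$$

The last step uses $J\le1$ and $\sum_jJ(e^j)\le S+1$.

*Comparing $H$ with $D$.* By (i), Lemma 6(a) applies to $g(z)=M^{z/2}\mathbf 1$. This gives $H\le D$.

For a positive definite $N$, let $\theta=\max_x\langle Ne_x,e_x\rangle$. Lemma 6(b) applies to $g(z)=(N/\theta)^{z/2}\mathbf 1$ and gives
$$H\ge\langle(\ln N)\mathbf 1,\mathbf 1\rangle-\ln\theta\ge\langle(\ln N)\mathbf 1,\mathbf 1\rangle+1-\theta.$$
The logarithm is operator concave and $\mathcal M$ is compact and convex. The minimax theorem therefore yields

$$H\ge\min_{M\in\mathcal M}\ \sup_{N\succ0}\ \big(\langle(\ln N)\mathbf 1,\mathbf 1\rangle+1-\operatorname{tr}MN\big).$$

Given $M$, split $\mathbf 1=\sum_{j\ge0}\psi_j$ by the spectral projections of $(M+\bar M)/2$ onto the intervals $(e^{-j-1},e^{-j}]$. Then $\ell=\sum j\|\psi_j\|^2\ge D-1$. Let $N$ have eigenvalue $\theta_je^j$ on each nonzero $\psi_j$, and eigenvalue $\eta$ on the orthogonal complement of these vectors.

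We have $\operatorname{tr}MN\le1+2\eta$. Jensen's inequality gives $\langle(\ln N)\mathbf 1,\mathbf 1\rangle\ge\ell-2\ln(\ell+3)$, which increases with $\ell$ for $\ell\ge-1$. Letting $\eta\to0$, we obtain $H\ge D-1-2\ln(D+2)$. The two comparisons together prove the theorem. ■

## 9 SUMMARY

For conjunctive COUNT workloads over independent columns of finitely many types, we have found the limiting optimal error of SAMP in large populations, with $\gamma=0$ and $\delta<1$. One analytic function per column yields both the samples and the matching lower bound. Stratified sampling can miss this optimum by a factor exponential in $d$, and in general the optimum cannot be reached without negative scale factors.

The samples that attain it are biased and carry no per-query guarantee. Our lower bounds rely on the noise term that lifting adds to (2). They do not apply to fixed workloads ($\delta=1$), whose exponent we leave open.
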